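# Second-Order Matching Is Necessary and Sufficient: A Zero–One Law for Stochastic Extragradient Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic extragradient (SEG) can diverge on convex-concave finite sums. Chae, Yun and Kim repaired it with flip-flop shuffling and anchoring (SEG-FFA), guided by the principle that an epoch should agree with deterministic extragradient to second order. We ask whether every convergent method has to obey such a principle. We consider all randomized methods that repeat an epoch built from linear combinations of component gradients, scaled by one stepsize. With cube-summable stepsizes, such a method converges on all convex-concave problems with Lipschitz gradients and Hessians if and only if three algebraic conditions hold. They amount to second-order matching *in expectation and up to a change of variables*. For methods with nonnegative weights and noisy query points, we prove a zero–one law over all bounded stepsize schedules: the worst-case squared gradient norm after $K$ epochs is $\Theta(K^{-1/3})$ if the conditions hold, and $\Theta(1)$ otherwise. This determines the exact rate of SEG-FFA. It also shows that reshuffled SEG converges without anchoring if a fair coin chooses between same-sample and independent-sample extrapolation, although either choice alone diverges.

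## 1 Introduction

We study unconstrained finite-sum minimax problems
$$\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$
where $f$ is convex-concave but the components need not be. The extragradient method (EG) [16] solves such problems. Its stochastic versions are fragile: they can diverge whether the extrapolation step reuses the sample of the update step or draws its own [5, 6, 14, 22].

Chae, Yun and Kim [5] found a combination that works. Their method SEG-FFA passes through a permutation and then its reverse, halves the extrapolation stepsize, and averages the first and last points of the epoch. The resulting epoch has the same Taylor expansion as EG through second order. They proved a best-iterate rate of $\tilde O(K^{-1/3})$, and showed that three methods without this property diverge.

Second-order matching is thus known as a recipe that suffices. Many other sampling orders, extrapolation rules and averaging steps could be tried, and one might expect some to converge for different reasons or at better rates. This suggests the converse question.

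> ***Which ways of arranging component gradients within an epoch converge on all convex-concave finite sums, and at what rates?***

### 1.1 Our Contributions

We describe a method by a random Runge–Kutta tableau, which we call a *scheme*. We call the scheme *matched* if three explicit conditions on its coefficients hold (Definition 4.1). Table 1 summarizes the consequences.

- **Matching is necessary.** Apart from one boundary case, every unmatched scheme diverges on a quadratic problem in at most four variables. In the boundary case it stalls under all cube-summable stepsizes (Theorem 4.2).
- **Matching is sufficient.** Every matched scheme attains $O(K^{-1/3})$ (Theorem 5.3). For SEG-FFA with a stepsize tuned to $K$, this improves on [5] by covering the last iterate and removing both the logarithms and the variance assumption.
- **The exponent $1/3$ is exact.** No scheme with nonnegative weights and noisy query points does better, under any bounded stepsize schedule (Theorem 5.5). To our knowledge, no lower bound was known even for SEG-FFA.
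- **Neither flip-flop nor anchoring is needed.** Random reshuffling with anchoring converges, which was observed in [5] and left unproved. Matching without anchoring, also asked about in [5], is impossible for same-sample SEG. It becomes possible when the extrapolation sample is redrawn with the right probability (Propositions 5.1 and 5.2).

**Table 1.** Worst-case $\mathbb E\|Fz\|^2$ on convex-concave problems, for fixed $n$. RR is random reshuffling, and $\alpha$ is the ratio of the extrapolation stepsize to the update stepsize. Our upper bounds hold for the last iterate and our lower bounds for every iterate.

| Method | Previously [5] | This paper |
|---|---|---|
| SEG-FFA | $\tilde O(K^{-1/3})$, best iterate | $\Theta(K^{-1/3})$ |
| RR, same sample, anchoring, $\alpha=1/2$ | experiments | $\Theta(K^{-1/3})$ |
| RR, same sample, anchoring, $\alpha\ne1/2$ | experiments for $\alpha=1$ | diverges |
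| With replacement, anchoring | experiments | diverges |
| RR, independent sample, any fixed $\alpha$ | – | diverges |
| RR, fair coin, $\alpha=1$, no anchoring | – | $\Theta(K^{-1/3})$ |
| Any noisy scheme (Definition 5.4) | – | $\Theta(K^{-1/3})$ if matched, otherwise $\Theta(1)$ |

## 2 Related Works

**Stochastic variants of extragradient.** The closest work is [5], which builds on flip-flop sampling [18] and on Lookahead-type averaging [8]. A recent survey [11] records its rate for monotone problems and notes that no lower bound is known. Counterexamples for particular forms of SEG appear in [5, 6, 14, 22]. Yoon and Loizou [22] separate same-sample from independent-sample SEG with two scaled rotations. The scalar test problems in Appendix D.1 extend that family to $n$ components.

**Methods outside our class.** Our schemes use one stepsize scale and carry only the iterate from one epoch to the next. This excludes stepsizes decaying at two different rates [14], anchors kept across epochs [9, 15, 21], and gradient information kept across epochs [1]. Several of those methods are faster than $K^{-1/3}$. Our lower bound shows that redesigning the sampling within an epoch of SEG cannot catch up with them.

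**Taylor expansions and numerical integration.** Mokhtari et al. [17] explain EG as an approximation of the proximal point method. Modified equations for individual minimax methods are studied in [7, 10], and Shaw and Whalley [19] treat shuffling as operator splitting.

We borrow three ideas from numerical analysis. Our schemes are randomized additive Runge–Kutta methods [2]. Matching up to a change of variables is Butcher's idea of effective order [4]. Our rate lower bound rests on a sum of squares that positive weights cannot cancel, as does the order barrier for splitting methods [3, 20]. We also follow [12, 13] in passing from the best iterate to the last by showing that the residual is nearly nonincreasing.

## 3 Notations and Problem Settings

Fix $n\ge2$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1$ be their sum. Write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1n\sum_iF_i$. The Jacobian of $F$ is $DF$.

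**Assumption 3.1 (Monotonicity).** $\langle Fz-Fw,z-w\rangle\ge0$ for all $z,w$.

**Assumption 3.2 (Solvability).** There is a point $z^*$ with $Fz^*=0$.

**Assumption 3.3 (Smoothness).** Each $F_i$ is $L$-Lipschitz, and each $DF_i$ is $M$-Lipschitz.

If Assumption 3.1 is required only for $w=z^*$, then $F$ is *star-monotone*. Let $\mathcal P(B)$ be the set of problems and initial points $z_0$, in any dimension, that satisfy the three assumptions with
$$L,\ M,\ \|z_0-z^*\|,\ \max_i\|F_iz^*\|\ \le\ B .$$
The analysis in [5] also assumes $\frac1n\sum_i\|F_iz-Fz\|^2\le(\rho\|Fz\|+\sigma)^2$. Our upper bound does not need this, and all our counterexamples satisfy it.

**Definition 3.4 (Scheme).** A *scheme* is a probability law on tableaux $(i_t,a_{tl},b_t)$, where $1\le t\le S$ and $l<t$. Here $i_t\in\{1,\dots,n\}$, and the real coefficients $a_{tl}$ and *weights* $b_t$ are bounded. An epoch with stepsize $\eta$ draws a tableau and maps $z$ to $z^+$ by
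$$w_t=z-\eta\sum_{l<t}a_{tl}F_{i_l}w_l,\qquad z^+=z-\eta\sum_{t=1}^S b_tF_{i_t}w_t.\tag{2}$$
The iterates $z_1,z_2,\dots$ are generated with independent tableaux and prescribed stepsizes $\eta_0,\eta_1,\ldots\ge0$.

This covers descent-ascent, extragradient and optimistic steps within an epoch, in any order, with or without replacement. It also covers minibatches, negative steps, and arbitrary averaging of the points of an epoch. Throughout, constants may depend on the scheme, and hence on $n$.

## 4 Matching Cannot Be Avoided

Associate with a tableau the quantities
$$\tau=\sum_tb_t,\qquad p=\sum_tb_te_{i_t},\qquad v_t=\sum_{l<t}a_{tl}e_{i_l},\qquad \hat Q=\sum_tb_te_{i_t}v_t^{\top}.$$
We call $v_t$ the *offset* of the query point $w_t$. By Lemma A.1,
$$z^+=z-\eta\sum_ip_iF_iz+\eta^2\sum_{i,j}\hat Q_{ij}\,DF_i(z)F_jz+O(\eta^3).\tag{3}$$
Set
$$\bar\tau=\mathbb E\tau,\qquad Q=\mathbb E\hat Q,\qquad c=\mathbf 1^\top Q\mathbf 1,\qquad \gamma=2c-\mathbb E\tau^2 .$$

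**Definition 4.1.** A scheme is *matched* if the following hold.

- **(M1)** $p=(\tau/n)\mathbf 1$ almost surely.
- **(M2)** There is $u\perp\mathbf 1$ such that $n^2Q_{ij}=c+u_i-u_j$ for all $i,j$.
- **(M3)** $\bar\tau>0$ and $\gamma>0$.

It is *critical* if (M1) and (M2) hold and $\gamma=0$.

Condition (M1) requires equal total weight on each component in every epoch. Condition (M2) requires the mean second-order term to be $c\,DF(z)Fz$, up to a commutator that a change of variables removes. In (M3), $\gamma$ measures how strongly an epoch damps a rotation. The matching of [5] is the case where $\tau$ is deterministic and $n^2\hat Q_{ij}=\tau^2$ in every epoch.

**Theorem 4.2.** *Fix $H>0$ and a scheme that is not matched. There are $\delta>0$ and a quadratic instance in $\mathcal P(1)$, with at most four variables and $F_iz^*=0$ for all $i$, such that the following holds for all stepsizes in $[0,H]$ and all $k$.*

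1. *If the scheme is not critical, then $\mathbb E\|Fz_k\|^2\ge\delta\exp\big(\delta\sum_{j<k}\eta_j^2\big)$.*
2. *If it is critical, then $\mathbb E\|Fz_k\|^2\ge\delta\exp\big(-\delta^{-1}\sum_{j<k}\eta_j^4\big)$.*

The proof is in Appendix D.1. For noisy critical schemes, Theorem 5.5 will exclude convergence even when $\sum_j\eta_j^4=\infty$.

## 5 Matched Schemes

### 5.1 Design Consequences: Flip-Flop and Anchoring Are Optional

Consider an epoch of $N$ steps of the form
$$z\leftarrow z-\eta F_{i_t}\big(z-\alpha\eta F_{j_t}z\big),\qquad t=1,\dots,N,\tag{4}$$
followed by $z^+=(1-\theta)z_{\rm start}+\theta z_{\rm end}$, where $0<\theta\le1$. Independently at each step, set $j_t=i_t$ with probability $\pi$, and otherwise draw $j_t$ uniformly from $\{1,\dots,n\}$. Thus $\pi=1$ is same-sample SEG, $\pi=0$ is independent-sample SEG, and $\theta=1$ means no anchoring.

**Proposition 5.1.** *Suppose that $(i_1,\dots,i_N)$ contains each index equally often and has the same law as its reverse. Then the scheme is matched if and only if*
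$$\alpha\pi=\tfrac12\qquad\text{and}\qquad(\theta,\pi)\ne(1,1).$$
*If $\alpha\pi\neq\frac12$, it violates (M2). If the $i_t$ are instead drawn with replacement, it violates (M1).*

The hypothesis holds for both random reshuffling and flip-flop. SEG-FFA has $(\alpha,\pi,\theta)=(\frac12,1,\frac12)$, and the same parameters work with a single reshuffled pass.

Another solution is $(\alpha,\pi,\theta)=(1,\frac12,1)$. This is reshuffled SEG with equal stepsizes and no anchoring, in which a fair coin decides whether to redraw the extrapolation sample. By Theorem 4.2, any bias in the coin makes it diverge on some problem.

Without redrawing, some step beyond plain SEG is indispensable.

**Proposition 5.2.** *No scheme that only composes same-sample steps $z\leftarrow z-\beta_t\eta F_{i_t}(z-\alpha_t\eta F_{i_t}z)$ is matched. This holds for every joint law of the order and the real coefficients $\alpha_t,\beta_t$.*

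Both propositions are proved in Appendix B.

### 5.2 Convergence Analysis of Matched Schemes

**Theorem 5.3.** *For every matched scheme and every $B>0$, there is $\bar\eta>0$ with the following property. For each $\eta_*\in(0,\bar\eta]$, the constant stepsize $\eta=\eta_*K^{-1/3}$ gives*
$$\min_{k\le K}\mathbb E\|Fz_k\|^2=O(K^{-1/3})$$
*uniformly over $\mathcal P(B)$. This remains true if $F$ is only star-monotone. If $F$ is monotone and $\tau\ge0$ almost surely, then also*
$$\mathbb E\|Fz_K\|^2=O(K^{-1/3}).$$

The proof is in Appendix C. When matching holds only in expectation, the deterministic bound on the iterates used in [5] is unavailable. We show instead that the iterates leave a fixed ball with probability $e^{-\Omega(1/\eta)}$. This is small enough to offset their growth outside the ball.

Theorems 4.2 and 5.3 give the equivalence: *using stepsizes with $\sum_{k<K}\eta_k^3\le1$, the worst-case value of $\min_{k\le K}\mathbb E\|Fz_k\|^2$ can be made to tend to zero if and only if the scheme is matched.*

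Full-batch EG is matched and has rate $O(1/K)$ [12, 13], so a lower bound must exclude it. Its offsets are all multiples of $\mathbf 1$, which means that its query points carry no sampling noise.

**Definition 5.4.** A scheme is *noisy* if all $b_t\ge0$ almost surely and there is $g\perp\mathbf 1$ with
$$\mathbb E\sum_tb_t\langle v_t,g\rangle=0,\qquad\mathbb E\sum_tb_t\langle v_t,g\rangle^2>0.\tag{5}$$

For nonnegative weights, this is a mild requirement. Suppose the law of the scheme is invariant under relabeling the components. Then the equality in (5) is automatic, and it suffices that with positive probability some query with $b_t>0$ has $v_t\notin\mathbb R\mathbf 1$. This covers the convergent methods named in Table 1. Without symmetry, it suffices that two such offsets are linearly independent modulo $\mathbf 1$, since a positive semidefinite form of rank at least two cannot vanish on a hyperplane.

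**Theorem 5.5.** *Fix $H>0$ and a noisy scheme. There is $\delta>0$ such that the following hold for all stepsizes in $[0,H]$.*

1. *If the scheme is matched, then for each $K\geq1$ there is an instance in $\mathcal P(1)$ with $\min_{k\le K}\mathbb E\|Fz_k\|^2\ge\delta K^{-1/3}$.*
2. *If it is critical, then there is an instance in $\mathcal P(1)$ with $\inf_k\mathbb E\|Fz_k\|^2\ge\delta$.*

*The instances are convex-concave, have six variables, do not depend on the stepsizes, and satisfy $\|F_iz-Fz\|\le1$ everywhere.*

The proof is in Appendix D.2. The instance contains a rotation of frequency $\omega$, which an epoch damps by about $\gamma\omega^2\eta^2$. Sampling noise in four other variables pushes the rotation outward by about $\eta^3$. Whatever the stepsize, the net contraction per epoch is $O(\gamma^3\omega^6)$. Taking $\omega\asymp K^{-1/6}$ gives the rate.

**Corollary 5.6 (Zero–one law).** *For every noisy scheme and every $H>0$,*
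$$\inf_{\eta_0,\dots,\eta_{K-1}\in[0,H]}\ \sup_{\mathcal P(1)}\ \min_{k\le K}\mathbb E\|Fz_k\|^2=\begin{cases}\Theta(K^{-1/3})&\text{if the scheme is matched,}\\ \Theta(1)&\text{otherwise.}\end{cases}$$
*The same holds with the last iterate in place of the best one.*

*Proof.* Combine Theorems 4.2, 5.3 and 5.5. The $O(1)$ bound is attained by zero stepsizes. ∎

## 6 Conclusion

Second-order matching, taken in expectation and up to a change of variables, is the exact condition for convergence of a scheme with cube-summable stepsizes. For noisy schemes it also fixes the rate. Thus SEG-FFA is optimal in $K$ within this class, and so are simpler methods that omit flip-flop or anchoring.

We have not tracked the dependence on $n$, which may distinguish matched schemes from one another. We have also not determined the rates of schemes that are not noisy, such as those with negative weights. Higher-order conditions should enter there.

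## Appendix A. Useful Lemmata

Fix $R$ such that $\sum_t|b_t|\le R$ and $\sum_l|a_{tl}|\le R$ for all $t$, almost surely.

**Lemma A.1.** *Suppose Assumption 3.3 holds and $\eta RL\le\frac12$. Let $G=\max_i\|F_iz\|$. Then*
$$\Big\|z^+-z+\eta\sum_ip_iF_iz\Big\|\le2\eta^2R^2LG,$$
*and the remainder in (3) has norm at most $2\eta^3R^3(L^2G+MG^2)$.*

*Proof.* By induction on $t$,
$$\|w_t-z\|\le\eta R(G+2\eta RLG)\le2\eta RG.$$
Hence $\|F_{i_t}w_t-F_{i_t}z\|\le2\eta RLG$. This gives the first claim, and also
$$\Big\|w_t-z+\eta\sum_j(v_t)_jF_jz\Big\|\le2\eta^2R^2LG.$$
Now substitute into (2), using $\|F_iw_t-F_iz-DF_i(z)(w_t-z)\|\le\frac M2\|w_t-z\|^2$. ∎

**Lemma A.2 (Rescaling).** *It suffices to prove Theorems 4.2 and 5.5 for stepsizes below some constant, and with the bound $1$ on the instance parameters replaced by some constant. Both constants may depend on the scheme.*

*Proof.* Replace $f_i$ by $ab^2f_i(\cdot/b)$ and $z_0$ by $bz_0$, where $a,b>0$. The new run with stepsizes $\eta_k$ is $b$ times the old run with stepsizes $a\eta_k$. Distances are multiplied by $b$, operator values by $ab$, $L$ by $a$, and $M$ by $a/b$. Choose $b$ small, and then $a$ small. ∎

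## Appendix B. Missing Proofs for Section 5.1

*Proof of Proposition 5.1.* Each step of (4) makes two queries. The first has weight zero. The second has weight $\theta$ and offset $\sum_{l<t}e_{i_l}+\alpha e_{j_t}$. Thus $p=\theta\sum_te_{i_t}$ and $\tau=\theta N$. With replacement, all $i_t$ coincide with positive probability, so (M1) fails.

Suppose instead that each index occurs $m=N/n$ times. Then (M1) holds. With $P=\sum_{l<t}e_{i_t}e_{i_l}^\top$, we have
$$Q=\theta\,\mathbb EP+\theta\alpha m\Big(\pi I+\frac{1-\pi}{n}\mathbf 1\mathbf 1^\top\Big),\qquad P+P^\top=m^2\mathbf 1\mathbf 1^\top-mI.$$
Reversing the order transposes $P$, so $\mathbb EP$ is symmetric. Therefore $Q$ is a multiple of $\mathbf 1\mathbf 1^\top$ plus $\theta m(\alpha\pi-\frac12)I$. It satisfies (M2) exactly when $\alpha\pi=\frac12$.

Summing the entries of $Q$ gives
$$\gamma=\theta N\big((1-\theta)N+2\alpha-1\big).$$
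When $\alpha=1/(2\pi)$, this is positive unless $\theta=\pi=1$. ∎

*Proof of Proposition 5.2.* Here $p=\sum_t\beta_te_{i_t}$ and
$$\hat Q=\sum_{l<t}\beta_t\beta_le_{i_t}e_{i_l}^\top+\sum_t\alpha_t\beta_te_{i_t}e_{i_t}^\top.$$
Thus $\hat Q+\hat Q^\top-pp^\top$ is diagonal. Under (M1) and (M2), the mean of its $(1,2)$ entry is $\gamma/n^2$. Hence $\gamma=0$. ∎

## Appendix C. Convergence Rate of Matched Schemes

We prove Theorem 5.3. Translate so that $z^*=0$, and take $L=M=B$. Constants $C$ and $O(\cdot)$ depend only on the scheme and $B$, and $\eta$ is sufficiently small in terms of these. In estimates for one epoch, $\mathbb E$ is conditional on the current iterate.

### C.1 The Change of Variables

Let $U=\frac1{n\bar\tau}\sum_iu_iF_i$ and $\hat z=z+\eta Uz$. Condition (M2) says that
$$\sum_{i,j}Q_{ij}DF_i\,F_j=c\,DF\,F+\bar\tau\,(DU\,F-DF\,U).\tag{6}$$
Define $\xi$ by
$$\hat z^+=\hat z-\eta\tau F\hat z+\eta^2\xi.\tag{7}$$
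We have $\max_i\|F_iz\|\le C(1+\|z\|)$ and $1+\|z\|\le2(1+\|\hat z\|)$. Hence (M1), the first part of Lemma A.1, and Lipschitz continuity give the global bound
$$\|\xi\|\le C(1+\|\hat z\|).\tag{8}$$

Put $V=\|\hat z\|^2$, and let $\mathcal B$ be the ball $\{V\le V_0+1\}$. On $\mathcal B$,
$$Uz^+=Uz-\eta\tau\,DU\,F+O(\eta^2),\qquad Fz=F\hat z-\eta\,DF\,U+O(\eta^2).$$
Together with (3), these give
$$\xi=\sum_{i,j}\hat Q_{ij}DF_i\,F_j-\tau(DU\,F-DF\,U)+O(\eta).$$
From now on write $F=F\hat z$ and $J=DF(\hat z)$. By (6),
$$\mathbb E\xi=c\,JF+O(\eta)\quad\text{on }\mathcal B.\tag{9}$$

### C.2 Descent and Confinement

Let $q=\langle F,\hat z\rangle$, which is nonnegative by star-monotonicity. On $\mathcal B$, equations (7)–(9) give
$$\mathbb E\Delta V=-2\eta\bar\tau q+\eta^2\big(\mathbb E\tau^2\|F\|^2+2c\langle JF,\hat z\rangle\big)+O(\eta^3).$$
Star-monotonicity at the point $\hat z-sF$ gives
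$$0\le q-s\langle JF,\hat z\rangle-s\|F\|^2+O(s^2).$$
Take $s=2c\eta/\bar\tau$, multiply by $\eta\bar\tau$, and add. We obtain
$$\mathbb E\Delta V\le-\eta\bar\tau q-\gamma\eta^2\|F\|^2+C\eta^3\quad\text{on }\mathcal B.\tag{10}$$

On $\mathcal B$ we also have $q\le C$ and $|\Delta V|\le C(\eta q+\eta^2)$. Hence $(\Delta V)^2\le C(\eta^2q+\eta^4)$. Recall that $e^x\le1+x+x^2$ for $|x|\le1$. For a sufficiently small constant $\delta>0$, it follows that
$$\mathbb E\,e^{\delta\Delta V/\eta}\le1-\delta\bar\tau q+C\delta^2q+C\eta^2\le1+C\eta^2.$$
Let $T$ be the first $k$ with $\hat z_k\notin\mathcal B$. Markov's inequality for the stopped process gives
$$\mathbb P(T\le K)\le\exp(CK\eta^2-\delta/\eta).\tag{11}$$

Everywhere, (7) and (8) give $\mathbb E\Delta V\le C\eta^2(1+V)$ and $|\Delta V|\le C\eta(1+V)$. Therefore
$$\mathbb E(1+V^+)^2\le(1+C\eta^2)(1+V)^2.$$
By Cauchy–Schwarz and (11), for all $k\le K$,
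$$\mathbb E\big[(1+V_k)\mathbb 1_{T\le K}\big]\le C\exp\Big(CK\eta^2-\frac{\delta}{2\eta}\Big).$$
Since $K\eta^2=\eta_*^3/\eta$, a sufficiently small $\bar\eta$ makes the right side at most $Ce^{-\delta/(4\eta)}\le C\eta$.

Set $A_k=\mathbb E[\|F\hat z_k\|^2\mathbb 1_{T>k}]$. Splitting according to whether $T>k$, we conclude that
$$\mathbb E\|Fz_k\|^2\le2A_k+C\eta\qquad(k\le K).\tag{12}$$
Summing (10) up to time $\min(K,T)$ gives $\gamma\eta^2\sum_{k<K}A_k\le V_0+CK\eta^3$. Thus
$$\min_{k<K}A_k\le\frac{C}{K\eta^2}.\tag{13}$$
Equations (12) and (13) prove the best-iterate bound. Only star-monotonicity has been used.

### C.3 The Last Iterate

Now assume that $F$ is monotone and $\tau\ge0$. Let $\mathcal N(z)=\|Fz\|^2$. We claim that on $\mathcal B$,
$$\mathbb E\,\mathcal N(\hat z^+)\le(1+C\eta^3)\,\mathcal N(\hat z)+C\eta^4.\tag{14}$$

Let $\Phi_t$ be the solution of $\dot\Phi=-F\Phi$ with $\Phi_0=\hat z$. Write $F_{(t)}$ and $J_t$ for the operator and its Jacobian at $\Phi_t$. Let $P_t=\frac12(J_t+J_t^\top)$, so that $0\preceq P_t\preceq LI$. Put $a=\|P_0F\|$ and $b=\|JF\|$. Then
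$$\frac{d}{dt}\mathcal N(\Phi_t)=-2\langle F_{(t)},P_tF_{(t)}\rangle\le-\frac2L\|P_tF_{(t)}\|^2.\tag{15}$$
In particular, $\|\Phi_t-\hat z\|\le t\|F\|$. For $0\le t\le R\eta$, Assumption 3.3 therefore gives
$$J_t=J+O(t\|F\|),\qquad F_{(t)}=F-tJF+O(t^2\|F\|).$$
Since $\nabla\mathcal N(\Phi_t)=2J_t^\top F_{(t)}$, it follows that
$$P_tF_{(t)}=P_0F+O(t\|F\|),\qquad\nabla\mathcal N(\Phi_t)=2J^\top F+O(t\|F\|^2+tb+t^2).\tag{16}$$
Integrating (15) and using the first estimate in (16),
$$\mathcal N(\Phi_{\eta\tau})\le(1+C\eta^3)\|F\|^2-\eta\tau a^2/L.$$

Next, $\Phi_t=\hat z-tF+\frac{t^2}2JF+O(t^3)$. Comparing with (7) and (9),
$$\hat z^+=\Phi_{\eta\tau}+\eta^2\xi',\qquad\|\xi'\|\le C,\qquad\mathbb E\xi'=\tfrac\gamma2JF+O(\eta).$$
The gradient of $\mathcal N$ is Lipschitz on bounded sets. Expand $\mathcal N$ at $\Phi_{\eta\tau}$, and use (16) and the identity $J^\top F=2P_0F-JF$. This yields
$$\mathbb E\,\mathcal N(\hat z^+)\le(1+C\eta^3)\|F\|^2-\frac{\eta\bar\tau}{L}a^2+2\gamma\eta^2ab-\gamma\eta^2b^2+C\eta^3(a+b)+C\eta^4.$$
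We have $2ab\le2a^2+b^2/2$. For small $\eta$, completing squares then bounds the terms involving $a$ and $b$ by $C\eta^4$. This proves (14).

Consequently $A_{k+1}\le(1+C\eta^3)A_k+C\eta^4$. Start at the index attaining the minimum in (13), and use $K\eta^3\le1$. We get
$$A_K\le C\Big(\frac1{K\eta^2}+K\eta^4\Big)=C(\eta_*^{-2}+\eta_*^4)K^{-1/3}.$$
Now (12) completes the proof. ∎

## Appendix D. Proof of Lower Bounds

By Lemma A.2, we may take all stepsizes to be sufficiently small.

### D.1 Proof of Theorem 4.2

Identify $(x,y)\in\mathbb R^d\times\mathbb R^d$ with $z=x+\mathrm iy\in\mathbb C^d$. If $A_j$ is a complex *symmetric* matrix, the Cauchy–Riemann equations show that $f_j=\frac12\operatorname{Re}(z^\top A_jz)$ has saddle gradient $F_jz=A_jz$.

In all instances below, the average of the $A_j$ is $\mathrm iI$ or $I$. Thus $f$ is $-x^\top y$ or $\frac12(\|x\|^2-\|y\|^2)$. It is convex-concave, and $\|Fz\|=\|z\|$. An epoch multiplies $z$ by the random matrix
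$$P(\eta)=I-\eta\sum_jp_jA_j+\eta^2\sum_{j,l}\hat Q_{jl}A_jA_l+O(\eta^3).$$

**Step 1: (M1) and the symmetric part of $Q$.** Let $d=1$ and $A_j=\mathrm i+\mu g_j$, where $g\perp\mathbf 1$ is real and $\mu\in\mathbb C$. Put $X=\langle p,g\rangle$. Then
$$\mathbb E|P(\eta)|^2=1-2\eta\operatorname{Re}(\mu)\,\mathbb EX+\eta^2h(\mu)+O(\eta^3),$$
where
$$h(\mu)=-\gamma+|\mu|^2\,\mathbb EX^2+2\operatorname{Re}\Big[\mathrm i\mu\big(g^\top(Q+Q^\top)\mathbf 1-\mathbb E[\tau X]\big)+\mu^2g^\top Qg\Big].$$
By independence, $\mathbb E|z_k|^2=|z_0|^2\prod_{j<k}\mathbb E|P(\eta_j)|^2$. Hence the bound in part 1 holds for a suitable instance if $\mathbb EX\ne0$ for some $g$, or if $h(\mu)>0$ for some $g$ and $\mu$.

Suppose neither happens. The average of $h$ over the circle $|\mu|=r$ is $-\gamma+r^2\mathbb EX^2$. Letting $r\to\infty$ forces $X=0$ almost surely for every $g$, which is (M1).

Now $h$ is the real part of a polynomial and is bounded above, so it is constant. Therefore $\gamma\ge0$ and
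$$g^\top(Q+Q^\top)\mathbf 1=g^\top Qg=0\qquad\text{for all }g\perp\mathbf 1.$$
By polarization, $Q=\frac{c}{n^2}\mathbf 1\mathbf 1^\top+Q^-$ with $Q^-$ antisymmetric.

**Step 2: the antisymmetric part.** If $g^\top Q^-g'=0$ for all $g,g'\perp\mathbf 1$, then (M2) holds with $u=nQ^-\mathbf 1$. Otherwise choose $g,g'\perp\mathbf 1$ with $g^\top Q^-g'=1$. Let $d=2$ and
$$A_j=\mathrm iI+\mu g_jX_1+g'_jX_2,\qquad X_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad X_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then
$$\sum_{j,l}Q^-_{jl}A_jA_l=\frac12\sum_{j,l}Q^-_{jl}[A_j,A_l]=\mu[X_1,X_2].$$
Take $\mu=\mathrm i\nu/2$ with $\nu=|c|+1$. This matrix is then Hermitian with eigenvalues $\pm\nu$. In an orthonormal eigenbasis, $\mathbb EP(\eta)$ is diagonal up to $O(\eta^3)$. Its diagonal entries have moduli
$$1+(\pm\nu-c+\bar\tau^2/2)\eta^2+O(\eta^3).$$
Let $(m_+,m_-)$ be the coordinates of $\mathbb Ez_k$, and start at $(1,0)$. For small $\eta$, each epoch preserves the inequality $|m_-|\le|m_+|$ and multiplies $|m_+|$ by at least $1+\eta^2/2$. Since $\mathbb E\|z_k\|^2\ge|m_+|^2$, the bound in part 1 follows.

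**Step 3: the remaining cases.** We may now assume (M1), (M2) and $\gamma\ge0$.

If $\gamma>0$, then $\bar\tau\le0$ because the scheme is not matched. Take $A_j=1$. Then
$$\mathbb E|P(\eta)|^2=1-2\eta\bar\tau+\eta^2(\mathbb E\tau^2+2c)+O(\eta^3)\ge1+\gamma\eta^2/2,$$
which finishes part 1.

If $\gamma=0$, take $A_j=\mathrm i$. Then $P$ is a real polynomial in $\mathrm i\eta$, so $\mathbb E|P|^2$ is even in $\eta$. Its $\eta^2$ coefficient is $-\gamma=0$. Thus $\mathbb E|P|^2\ge1-C\eta^4$, which gives part 2. ∎

### D.2 Proof of Theorem 5.5

The scheme satisfies (M1), (M2) and $\gamma\ge0$. Take $g$ as in (5), put $m_t=\langle v_t,g\rangle$, and define
$$\Sigma=\mathbb E\sum_tb_tm_t^2>0,\qquad\Gamma=\mathbb E\sum_t\sum_{l<t}b_t\,g_{i_t}\,a_{tl}\,m_l.$$
Nonnegativity of the weights and $\Sigma>0$ imply $\bar\tau>0$. By (5) and (M2), we have $0=\mathbf 1^\top Qg=-\langle u,g\rangle/n$. Hence
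$$Qg=Q^\top g=0.\tag{17}$$

**Step 1: the instance.** Fix a smooth compactly supported function $\psi$ with $\psi(t)=t$ on $[-20,20]$. Fix a smooth even convex function $\chi$ with $\chi=0$ on $[-2,2]$ and $\chi''=1$ outside $[-3,3]$.

Choose a sign $\varepsilon$ and a number $\lambda\ge0$ as follows.

- If $\Gamma\ne0$, take $\varepsilon=-\operatorname{sign}\Gamma$ and $\lambda=0$.
- If $\Gamma=0$, take $\varepsilon=-1$ and let $\lambda>0$ be a sufficiently small absolute constant.

In both cases,
$$\kappa:=-\varepsilon\big((1+\lambda)\Gamma+\lambda\Sigma\big)>0.$$
For scalar arguments, let
$$h_i(\zeta,s,r)=\tfrac12(s^2+r^2)+g_is+\big(g_i+\lambda\psi(s)\big)\psi(\zeta)\psi(r).$$
For $\zeta,s,r\in\mathbb R^2$ and $0\le\omega\le1$, define
$$f_i=\omega\zeta_1\zeta_2+\chi(\zeta_1)-\chi(\zeta_2)+\varepsilon\big[h_i(\zeta_1,s_1,r_1)-h_i(\zeta_2,s_2,r_2)\big].$$
The minimizing player owns $(\zeta_1,s_1,r_1)$ if $\varepsilon=1$, and $(\zeta_1,s_2,r_2)$ if $\varepsilon=-1$. The maximizing player owns the other three variables.

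The average of the $h_i$ is $h=\frac12(s^2+r^2)+\lambda\psi(s)\psi(\zeta)\psi(r)$. If $\lambda=0$, then $f$ is clearly convex-concave. Suppose $\varepsilon=-1$ and $\lambda$ is small. Then $h$ is convex in $(s,r)$. Also $\chi(\zeta)-h$ is convex in $\zeta$, because $\chi''=1$ wherever $\psi''\ne0$. So $f$ is again convex-concave.

The second and third derivatives of $f_i$, and the differences $F_i-F$, are bounded uniformly in $z$ and $\omega$. The origin is a solution. On $[-20,20]^6$, with coordinatewise operations and $\zeta^\perp=(\zeta_2,-\zeta_1)$,
$$\begin{aligned}F_i^\zeta&=\omega\zeta^\perp+\chi'(\zeta)+\varepsilon(g_i+\lambda s)r,\\ F_i^s&=s+g_i+\lambda\zeta r,\\ F_i^r&=r+(g_i+\lambda s)\zeta.\end{aligned}\tag{18}$$
The average $F$ is obtained by deleting $g_i$. We start at $\zeta=(1,0)$ and $s=r=0$.

**Step 2: coordinates and uniform expansions.** Let $\rho=\|\zeta\|$ and $\hat\zeta=\zeta/\rho$. Fix a smooth nondecreasing function $\Lambda(\rho)\le\min(\rho,2)$ that equals $\rho$ on $[0,1]$ and is constant on $[2,\infty)$. Put
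$$q=\frac r{\Lambda(\rho)},\qquad\phi=(s,q),\qquad Y=\log\frac{\Lambda(\rho^+)}{\Lambda(\rho)},\qquad\mathcal R=\{0<\rho\le10,\ \|\phi\|\le1\}.$$
For small $\eta$, all queries of an epoch started in $\mathcal R$ lie where (18) applies.

Every epoch preserves the subspace $\{\zeta=r=0\}$. By Hadamard's lemma, $(\zeta^+,r^+)/\rho$ therefore extends smoothly to $\rho=0$, as a function of $(\eta,\omega,\rho,\hat\zeta,\phi)$ and the tableau coefficients. Its value at $\rho=0$ is given by linearizing the epoch in $(\zeta,r)$.

Since $\zeta^+/\rho=\hat\zeta+O(\eta)$, we have $\rho^+>0$ on $\mathcal R$, and $Y$ and $\phi^+$ extend smoothly too. All parameters range over compact sets. Hence the expansions
$$Y=\eta Y_1+\eta^2Y_2+\eta^3Y_3+O(\eta^4),\qquad\phi^+=\phi+\eta\phi_1+\eta^2\phi_2+O(\eta^3)$$
are uniform, and their coefficients are uniformly bounded and Lipschitz in $(\omega,\rho,\hat\zeta,\phi)$. Constants below do not depend on $\omega$, $\eta$ or $K$.

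For a smooth function $\Psi(z)$, let $\mathcal L\Psi=D\Psi[F]$. Each $F_i-F$ is $g_i$ times one common vector field. So (17) gives $\sum_{i,j}Q_{ij}DF_i\,F_j=c\,DF\,F$. By (3), the first two Taylor coefficients of $\Psi(z^+)$ satisfy
$$\Psi_1=-\tau\mathcal L\Psi,\qquad\mathbb E\Psi_2=\tfrac12\mathbb E\tau^2\,\mathcal L^2\Psi+\tfrac\gamma2D\Psi[DF\,F].\tag{19}$$

Since $\chi'(\zeta)=0$ wherever $\Lambda'(\rho)\neq0$, equation (18) gives
$$\mathcal L\log\Lambda=\varepsilon\lambda\Lambda'\langle\hat\zeta,sq\rangle,\qquad\mathcal Ls=s+\lambda\Lambda\zeta q,\qquad\mathcal Lq=q+\lambda s\frac\zeta\Lambda-q\,\mathcal L\log\Lambda.\tag{20}$$
On $\mathcal R$, it follows that $\mathcal L\phi=O(\|\phi\|)$. For small $\lambda$, we also have $\langle\phi,\mathcal L\phi\rangle\ge\frac34\|\phi\|^2$.

**Step 3: the iterates stay in $\mathcal R$.** An epoch is the identity when all weights vanish, and $\sum_t|b_t|=\tau$. By smoothness in the weights, second-order Taylor remainders are therefore $O(\tau\eta^2)$. For small $\eta$,
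$$\|\phi^+\|^2\le(1-\tfrac32\eta\tau)\|\phi\|^2+C\tau\eta^2\le1.$$
If $\rho\le9$, then $\rho^+\le10$. If $9\le\rho\le10$, some $|\zeta_j|$ is at least $6$, so $\langle F^\zeta,\zeta\rangle\ge18-O(\lambda)\ge1$. In that case,
$$(\rho^+)^2\le\rho^2-2\eta\tau+C\tau\eta^2\le\rho^2.$$

**Step 4: the fast variables contract.** Both $F$ and $DF\,F$ are tangent to $\{s=r=0\}$. By (19), $\mathbb E\phi_2$ vanishes when $\phi=0$, so $\mathbb E\phi_2=O(\|\phi\|)$. Squaring the expansion of $\phi^+$ gives
$$\mathbb E\,\Delta\|\phi\|^2\le-\tfrac32\eta\bar\tau\|\phi\|^2+C\big(\eta^2\|\phi\|^2+\eta^3\|\phi\|+\eta^4\big)\le-\eta\bar\tau\|\phi\|^2+C\eta^4.\tag{21}$$

**Step 5: the rotation drifts outward.** By (20), both $\mathcal L\log\Lambda$ and $\mathcal L^2\log\Lambda$ are $O(\|\phi\|^2)$. For the second bound we use $\mathcal L\phi=O(\|\phi\|)$ and $\mathcal L\rho,\mathcal L\hat\zeta=O(1)$. For $\rho\le2$, equation (18) gives
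$$(DF\,F)^\zeta=-\omega^2\zeta+O(\rho\|\phi\|^2),$$
while $\Lambda$ is constant for $\rho\ge2$. Thus (19) yields
$$Y_1=O(\|\phi\|^2),\qquad\mathbb EY_2=O(\|\phi\|^2+\gamma\omega^2).$$

We compute $Y_3$ at $\omega=\rho=0$ and $\phi=0$, using the epoch linearized in $(\zeta,r)$. In this computation, subscripts $t,l$ label query points. From (2) and (18),
$$s_t=-\eta m_t+O(\eta^2),\qquad\zeta_t=\big(1+O(\eta^2)\big)\zeta,$$
$$r_t=\Big(-\eta m_t+\eta^2(1+\lambda)\sum_{l<t}a_{tl}m_l+O(\eta^3)\Big)\zeta.$$
Substitute these into $\zeta^+=\zeta-\varepsilon\eta\sum_tb_t(g_{i_t}+\lambda s_t)r_t$. The epoch multiplies $\zeta$ by
$$1+\varepsilon\eta^2\sum_tb_tg_{i_t}m_t-\varepsilon\eta^3\Big((1+\lambda)\sum_t\sum_{l<t}b_tg_{i_t}a_{tl}m_l+\lambda\sum_tb_tm_t^2\Big)+O(\eta^4).$$
There is no term of order $\eta$, so taking the logarithm leaves the cubic coefficient unchanged. Hence $\mathbb EY_3=\kappa$ at these points, for every $\hat\zeta$. By Step 2,
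$$\mathbb EY_3=\kappa+O(\omega+\rho+\|\phi\|)\quad\text{throughout }\mathcal R.$$
Using $\eta^3\|\phi\|\le\eta\|\phi\|^2+\eta^5$, we obtain
$$\mathbb EY\ge\kappa\eta^3-C_1\big(\eta\|\phi\|^2+\gamma\omega^2\eta^2+\eta^3(\omega+\eta+\rho)\big).\tag{22}$$

**Step 6: a negative moment stays bounded.** Let $A=(C_1+1)/\bar\tau$, and define
$$W=\frac{e^{A\|\phi\|^2}}{\Lambda(\rho)},\qquad Z=\log\frac{W^+}{W}=A\,\Delta\|\phi\|^2-Y.$$
The expansions above give $|Z|\le C(\eta\|\phi\|^2+\eta^2)\le1$. Combine (21) and (22) with $e^Z\le1+Z+Z^2$. For small $\eta$, and $\omega$ below a small constant $\omega_0$,
$$\mathbb Ee^Z\le1-\tfrac\kappa2\eta^3+C\gamma\omega^2\eta^2+C\eta^3\rho.$$
On $\mathcal R$ we have $\rho W\le10e^A$. Young's inequality gives $C\gamma\omega^2\eta^2\le\frac\kappa4\eta^3+C_2\gamma^3\omega^6$. Therefore
$$\mathbb EW_{k+1}\le\big(1+C_2\gamma^3\omega^6-\tfrac\kappa4\eta_k^3\big)\,\mathbb EW_k+C_3\eta_k^3.$$
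Since $W_0=1$, induction shows that for every stepsize schedule,
$$\mathbb EW_k\le\max(1,4C_3/\kappa)\,(1+C_2\gamma^3\omega^6)^k.\tag{23}$$

**Step 7: from $W$ to the residual.** Let $G=\omega\zeta^\perp+\chi'(\zeta)$. We claim that $\|G\|\ge\omega\min(\rho,2)$.

If $\zeta_1\zeta_2\ge0$, the two terms of $G_1$ have the same sign, so $|G_1|\ge\omega|\zeta_2|$. This proves the claim when $|\zeta_2|\ge2$. Otherwise $G_2=-\omega\zeta_1$, and so $\|G\|\ge\omega\rho$. The case $\zeta_1\zeta_2\le0$ follows by exchanging the roles of the coordinates.

On $\mathcal R$ with $\lambda\le1/20$, we have $\|(F^s,F^r)\|\ge\frac12\|(s,r)\|$ and $\|F^\zeta-G\|\le\lambda\|r\|$. Hence
$$\|Fz\|\ge\tfrac12\|G\|\ge\tfrac12\omega\Lambda(\rho)\ge\frac{\omega}{2W}.$$
Jensen's inequality and (23) now give, for a constant $\delta'>0$,
$$\mathbb E\|Fz_k\|^2\ge\frac{\omega^2}{4(\mathbb EW_k)^2}\ge\delta'\,\omega^2\exp(-2C_2\gamma^3\omega^6k).$$
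For a matched scheme, take $\omega=\omega_0K^{-1/6}$ to obtain part 1. For a critical scheme we have $\gamma=0$, and $\omega=\omega_0$ gives part 2. ∎
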